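# Uniqueness of the Normal Mixture NPMLE Simultaneously over All Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semiparametric normal mixture is fitted by computing the nonparametric maximum likelihood estimator (NPMLE) of the mixing distribution for many covariance matrices and selecting among the fits. Almost sure uniqueness of the NPMLE is known only for a matrix fixed in advance. We determine the exact cost of letting the matrix vary. For an $s$-dimensional family of covariance matrices, a sufficiently large sample size $n$ and almost every data set, an NPMLE with at most $n-s$ atoms is the only NPMLE, simultaneously for every matrix in the family. In dimension $p$, the bound $n-p(p+1)/2$ therefore covers every data-dependent covariance matrix. For each family closed under scaling, the statement with $n-s+1$ atoms fails on an open set of data. Along a one-parameter sieve we remove, for every $n$, the linear independence hypothesis from the uniqueness theorem of Pilla, Bartolucci and Lindsay.

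## 1 Introduction

The number of components in a nonparametric normal mixture fit is governed by the common covariance matrix $\Sigma$. Since the likelihood is unbounded in $\Sigma$, Pilla, Bartolucci and Lindsay (2006) fit a sieve of models with covariance $\delta\Sigma_0$, $\delta>0$, and display the fits as a *mixture tree*. In their multivariate examples $\Sigma_0$ is the sample covariance matrix.

The tree is well defined only where the NPMLE is unique. Their Theorem 8 gives uniqueness under two hypotheses: the gradient function has at most $n$ zeros, and the likelihood vectors at these zeros are linearly independent. Wang (2026b) proved uniqueness for almost every data set when $\Sigma$ is fixed. His exceptional set depends on $\Sigma$, so his theorem covers neither a whole sieve nor an estimated matrix. We show that the union of these exceptional sets has positive measure, and we find the exact number of atoms at which this begins to matter.

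### 1.1 Statistical Framework

Throughout, $p\ge2$. The observations $y_1,\dots,y_n\in\mathbb R^p$ are the rows of a matrix $y$. Let $f_\mu(\cdot\,;\Sigma)$ be the $N_p(\mu,\Sigma)$ density. For a probability measure $\mathcal Q$ on $\mathbb R^p$, put
$$g_{\mathcal Q}(y_i;\Sigma)=\int f_\mu(y_i;\Sigma)\,d\mathcal Q(\mu),\qquad l(\mathcal Q;\Sigma)=\sum_{i=1}^n\log g_{\mathcal Q}(y_i;\Sigma).$$
An NPMLE for $(y,\Sigma)$ is a maximizer of $l(\cdot\,;\Sigma)$. An *$s$-dimensional family* $\mathcal S$ is an $s$-dimensional $C^1$ submanifold of the positive definite matrices. "Almost every" refers to Lebesgue measure. Our uniqueness results thus hold with probability one whenever the data have a joint density, whether or not the model is correct.

### 1.2 Main Results

1. For $n\ge n_0(p,s)$ and almost every $y$, an NPMLE with at most $n-s$ atoms is unique, for all $\Sigma\in\mathcal S$ at once (Theorem 1). Counting the atoms of one fit replaces both hypotheses of Pilla et al.
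2. The bound $n-p(p+1)/2$ is valid for every rule of selecting $\Sigma$ from the data (Corollary 2).
3. The threshold $n-s$ is exact for every family closed under scaling (Theorem 3).
4. Along a sieve, the linear independence hypothesis can be deleted for every $n$. This also holds for the sieve built on the sample covariance matrix when $n\ge p^2+p+2$ (Theorem 4).

Section 2 states these results and Section 3 develops the method. Section 4 discusses limitations. The proofs are in the Appendix.

### 1.3 Relevant Literature

The univariate NPMLE is always unique (Lindsay and Roeder, 1993). Soloff, Guntuboyina and Sen (2025), following an example of Duistermaat, showed that uniqueness fails for a suitable equilateral triangle. Our proof of Theorem 3 starts from their example.

For fixed $\Sigma$, every NPMLE has finite support (Wang, 2026a; see also Améndola and Rodriguez, 2026), and Wang (2026b) proved almost sure uniqueness. Generic nondegeneracy for $n$ of order at least the squared number of atoms is due to Polyanskiy and Sellke (2025) for $p=1$ and to Gupta and Mukherjee (2026) in general. Han, Shen and Wu (2026) study the number of atoms when the means are confined to a cube.

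The closest result that is uniform in $\Sigma$ is Proposition 3 of Jiang (2026). It says that, for almost every data set, any $n/(p+1)$ or fewer likelihood vectors are independent. It is stated for $\Sigma=I$, but rescaling rows and columns extends it to all $\Sigma$ at once. It gives uniqueness when *every* extreme NPMLE has at most $n/(2p+2)$ atoms. Corollary 2 needs only *one* NPMLE with at most $n-p(p+1)/2$ atoms.

We borrow Jiang's dimension count in the proof of Theorem 1, and the closing step of Wang (2026b) in Lemma 7. Our main external tool is the theorem of Ax (1971), whose use to control intersections of unexpectedly large dimension is familiar from Zilber (2002).

## 2 Uniqueness in Semiparametric Normal Mixtures

### 2.1 Characterization of the NPMLE

We use the following facts (Lindsay, 1983; Soloff et al., 2025, Lemma 1). An NPMLE with at most $n$ atoms exists, and all NPMLEs have the same fitted values. A measure $\mathcal Q$ is an NPMLE if and only if its gradient function
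$$\mathcal D_{\mathcal Q}(\mu)=\sum_{i=1}^n\left\{\frac{f_\mu(y_i;\Sigma)}{g_{\mathcal Q}(y_i;\Sigma)}-1\right\}$$
is nowhere positive. The zeros of this function are then called *contact points*, and every NPMLE is supported on them.

**Definition 1.** The pair $(y,\Sigma)$ is *regular* if the likelihood vectors $\{f_\mu(y_i;\Sigma)\}_{i\le n}$, indexed by the contact points $\mu$, are linearly independent. Otherwise it is *irregular*.

A regular pair has at most $n$ contact points and a unique NPMLE. Regularity amounts to the two hypotheses of Pilla et al. taken together.

### 2.2 The Exact Threshold

**Theorem 1 (Simultaneous uniqueness).** Let $\mathcal S$ be an $s$-dimensional family and let
$$n\ge n_0(p,s):=(p+1)(3s+7)^4/4.$$
For almost every $y$, the following holds for every $\Sigma\in\mathcal S$. If some NPMLE for $(y,\Sigma)$ has at most $n-s$ atoms, then $(y,\Sigma)$ is regular. In particular, the NPMLE is unique.

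Taking all positive definite matrices for $\mathcal S$ gives the next result.

**Corollary 2.** Let $s=p(p+1)/2$ and $n\ge n_0(p,s)$. Outside a single null set of data, an NPMLE with at most $n-s$ atoms is unique, however $\Sigma$ was chosen.

**Theorem 3 (Sharpness).** Let $\mathcal S$ be an $s$-dimensional family closed under multiplication by positive scalars, and let $n\ge2s+1$. There is a nonempty open set of data $y$, each of which admits a $\Sigma\in\mathcal S$ with infinitely many NPMLEs. One of these NPMLEs has exactly $n-s+1$ atoms, and there are exactly $n-s+2$ contact points.

### 2.3 Role of the Sieve Parameter

Along a sieve, a different argument applies to small samples.

**Theorem 4.** Let $\Sigma_0$ be a fixed positive definite matrix and $n\ge1$. Alternatively, let $\Sigma_0$ be the sample covariance matrix and $n\ge p^2+p+2$. For almost every $y$ and every $\delta>0$, the pair $(y,\delta\Sigma_0)$ is regular under either of the following conditions:

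(a) there are at most $n$ contact points;

(b) some NPMLE has at most $n-2$ atoms.

Part (a) is the uniqueness theorem of Pilla et al. without its independence hypothesis. For fixed $\Sigma_0$ and $n\ge3$, Theorem 3 shows that $n+1$ contact points cannot be allowed.

## 3 The Structure of Irregular Data Sets

### 3.1 Configurations

Replacing $(y,\Sigma)$ by $(x,I)$, where $x=y\Sigma^{-1/2}$, preserves regularity and the numbers of atoms and contact points. We therefore take $\Sigma=I$ and bound the dimension of the exceptional set of $x$.

Write $\phi(z)=e^{-|z|^2/2}$. For a vector $b$, $D_b$ is the diagonal matrix with diagonal $b$. For an $n\times K$ matrix, the subscript $j$ denotes the $j$th column.

A *configuration* for $x$ consists of distinct contact points $\theta_1,\dots,\theta_K$ and a vector $\pi\in\mathbb R^K$ with two properties:

- The masses $\pi_j/n$ at $\theta_j$ form an NPMLE, with $\pi_j>0$ exactly for $j\le k$, where $k<K$.
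- The matrix $E_{ij}=\phi(x_i-\theta_j)$ has rank $K-1$, and its first $K-1$ columns are independent.

Put $w_i=1/(E\pi)_i$ and $P=D_wE$. At a contact point, the gradient function and its derivative both vanish. Hence
$$P^T\mathbf 1=\mathbf 1,\qquad P\pi=\mathbf 1,\qquad \theta_j=x^TP_j.\tag{1}$$

Every irregular $x$ has a configuration in which $k$ is the least number of atoms of an NPMLE. Indeed, any dependence among the columns of a smallest NPMLE has coefficients summing to zero, by the first identity in (1). It could therefore be used to remove an atom, so these columns are independent. Now append contact points until a dependence first appears.

### 3.2 An Algebraic Envelope

For $\lambda\in\mathbb R^{n\times K}$, define the symmetric $n\times n$ matrix
$$N_\lambda=\sum_{i,j}\lambda_{ij}(e_i-P_j)(e_i-P_j)^T=D_{\lambda\mathbf 1}-\lambda P^T-P\lambda^T+PD_{\lambda^T\mathbf 1}P^T.\tag{2}$$
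By (1), a configuration satisfies
$$\sum_{i,j}\lambda_{ij}\log E_{ij}=-\tfrac12\operatorname{tr}(x^TN_\lambda x).\tag{3}$$
The terms *definable* and *Nash* are recalled in Appendix A.1.

**Proposition 5.** Suppose that a configuration is chosen definably for each $x$ in a definable set of dimension at least $np-s$. Then, for some $k$ and $K$, there are a connected Nash manifold $W$ of pairs $\omega=(x,E)$ with $E>0$, Nash functions $\pi,w$ of $E$ alone, and a linear space $\Lambda\subset\mathbb R^{n\times K}$ with the following properties.

(a) On $W$, the matrix $P=D_wE$ satisfies $P^T\mathbf 1=\mathbf 1$ and $P\pi=\mathbf 1$, with $\pi_j=0$ for $j>k$. Its kernel is spanned by a nonzero Nash vector $c$.

(b) For $\lambda\in\Lambda$, each side of (3) is constant on $W$.

(c) $\dim W\ge nK-\dim\Lambda+np-s$.

(d) The points of $W$ at which $(x,E,\pi)$ comes from a chosen configuration are not contained in a semialgebraic set of dimension less than $\dim W$.

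We write tangent vectors to $W$ as $(\zeta,\varepsilon)$, where $\zeta=\dot x$ and $\varepsilon_{ij}=\dot E_{ij}/E_{ij}$. Let
$$V(\omega)=\{\zeta:(\zeta,0)\in T_\omega W\}.$$
By (d), we may fix a point $\omega_0\in W$ that comes from a configuration and is generic in the following senses.

- **(G1)** The dimension of $V(\omega)$ and the rank of the map $\Lambda\ni\lambda\mapsto N_\lambda x$ are constant near $\omega_0$.
- **(G2)** Each Nash function in a given finite list either vanishes on $W$ or is nonzero at $\omega_0$.
- **(G3)** Take a given finite list of systems of polynomial equations and inequations in $\omega$ and further unknowns. Each system that is solvable at $\omega_0$ has a solution depending analytically on $\omega\in W$ near $\omega_0$.

Each condition excludes a semialgebraic set of smaller dimension. For (G3), this follows from semialgebraic choice and cell decomposition. The lists are specified in the proofs and do not depend on $\omega_0$.

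### 3.3 Properties of the Relations

Quantities are evaluated at $\omega_0$ unless stated otherwise. Let $v$ be the codimension of $V=V(\omega_0)$ in $\mathbb R^{n\times p}$. Define the space of *relations* $\mathcal C$, and the space $\mathcal C_0$, by
$$\mathcal C=\Big\{\lambda:\sum_{i,j}\lambda_{ij}\varepsilon_{ij}=0\ \text{ for all }(\zeta,\varepsilon)\in T_{\omega_0}W\Big\},\qquad \mathcal C_0=\{\lambda\in\Lambda:N_\lambda x=0\}.$$

**Lemma 6.** (a) $\Lambda$ is a subspace of $\mathcal C$ of codimension at most $s-v$, and $N_\lambda x\perp V$ for $\lambda\in\Lambda$. Hence $v\le s$, and $\mathcal C_0$ has codimension at most $s$ in $\mathcal C$.

(b) For $\lambda\in\mathcal C_0$, the matrix $N_\lambda$ has at most $s/2$ eigenvalues of each sign.

Irregularity supplies many relations. Put $B=PD_cP^T$ and $\Pi=PD_\pi P^T$.

**Lemma 7.** Let $P^T\xi=0$, and let $b\in\mathbb R^K$ be such that $\alpha=Pb$ is orthogonal to $P_1,\dots,P_k$. Then
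$$\lambda_{ij}=P_{ij}(b_j-\alpha_i\pi_j+\xi_ic_j)\tag{4}$$
is a relation with column sums $b$, and
$$N_\lambda=-PD_bP^T+D_\alpha\Pi+\Pi D_\alpha-D_\xi B-BD_\xi.\tag{5}$$
These relations form a space of dimension $n-k+1$. Moreover, $Bx\ne0$.

When $k\le n-s$, some nonzero relation (4) must lie in $\mathcal C_0$. The next two lemmas will exclude this. The first produces an identity involving a bounded number of rows and all the columns. The second limits the number of columns on which such an identity can hold. Put
$$m=3s+6,\qquad D=m^2(m+1)^2/4,\qquad \kappa=D+8m+s+1.$$

**Lemma 8.** Let $\lambda\in\mathcal C_0$ have column sums $b$, and let $I$ be a set of $m$ rows. There is a nonzero symmetric matrix $A$, supported on $I\times I$, such that
$$(\lambda_j-b_jP_j)^TAP_j=0\qquad\text{for all }j.$$

Say that $x$ is in *general position* if the vectors $x^T\nu$ are distinct as $\nu$ ranges over the nonnegative integer vectors with $\sum_i\nu_i\le4$. This holds almost everywhere and is preserved by invertible linear maps of $\mathbb R^p$.

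**Lemma 9.** Let $x$ be in general position. Let $F$ be a nonzero homogeneous polynomial on $\mathbb R^n$ of degree at most 4, with at most $D$ monomials, involving at most $4m$ variables. Then $F(P_j)=0$ for at most $\kappa$ indices $j$.

## 4 Discussion

Each free parameter of a scale-invariant covariance family lowers the uniqueness threshold by exactly one atom. Wherever the NPMLE is unique, it is also weakly continuous in $\Sigma$, because all NPMLEs are supported on the convex hull of the data and $l$ is jointly continuous. By Theorem 4, for almost every data set the mixture tree can jump only at values of $\delta$ where every NPMLE has at least $n-1$ atoms.

The constant $n_0(p,s)$ is large and has not been optimized. For a sieve with small $n$, the case of exactly $n-1$ atoms remains open. The results concern exact maximizers, and they do not estimate the probability that a random sample lies in the open set of Theorem 3.

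## Appendix: Technical Derivations

### A.1 Results Quoted from the Literature

*Definable sets.* "Definable" means first-order definable in the real field with the exponential and the restricted analytic functions. This structure is o-minimal and has analytic cell decomposition (van den Dries and Miller, 1994). We use the following consequences (van den Dries, 1998).

- A definable set is a finite union of analytic manifolds, which can be chosen so that a given definable map is analytic on each.
- A definable family of nonempty sets has a definable selection.
- Definable maps do not increase dimension. The dimension of a set is at most that of its image plus the largest dimension of a fiber.

By Section 2.1, the sets of data and configurations used here are definable.

*Semialgebraic sets.* "Nash" means analytic and semialgebraic. The facts above also hold for semialgebraic sets, with Nash manifolds and maps, and the implicit function theorem holds for Nash maps. A semialgebraic set has the same dimension as its closure and its Zariski closure (Bochnak, Coste and Roy, 1998).

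*Ax's theorem* (Ax, 1971, Theorem 3). Let $u_1,\dots,u_r$ be real analytic functions on a connected open subset of a Euclidean space, linearly independent over $\mathbb Q$ modulo constants. Then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})\ge r+\operatorname{rank}(du),$$
where $\operatorname{rank}(du)$ is the generic rank of the Jacobian.

### A.2 Construction of the Envelope

*Proof of Proposition 5.* Cell decomposition gives a connected analytic manifold $M$ of data sets, with $\dim M\ge np-s$, on which $k$ and $K$ are constant and the configuration is analytic. We may take $M$ to be a single chart. Let $\iota(x)=(x,E)$.

The vector $(\pi_1,\dots,\pi_k)$ is a critical point of $\sum_i\log(E\pi)_i-\sum_j\pi_j$. The Hessian $-(P_j^TP_l)_{j,l\le k}$ is nonsingular. After shrinking $M$, the vectors $\pi$ and $w$ are therefore Nash functions of $E$ on an open semialgebraic set $O$ containing $\iota(M)$.

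Among the semialgebraic subsets of $O$ that contain the image of a nonempty open subset of $M$, choose $W$ of least dimension. A semialgebraic set of smaller dimension has nowhere dense preimage in $M$, since its closure also has smaller dimension. We may therefore shrink $M$ and $W$ so that $W$ is a connected Nash manifold containing $\iota(M)$, on which $E>0$ and the first $K-1$ columns are independent. Property (d) holds by minimality.

A Nash function on $W$ that vanishes on $\iota(M)$ has a zero set of full dimension, so it vanishes identically. Applying this to the identities in (1) and to the $K\times K$ minors of $E$ gives (a), with $c$ normalized by $c_K=1$.

Put $u_{ij}=-|x_i-x^TP_j|^2/2$. This is a Nash function on $W$, and $E_{ij}=e^{u_{ij}}$ on $M$. Let $\Lambda$ be the real span of the integer matrices $\lambda$ for which $\sum\lambda_{ij}u_{ij}$ is constant on $M$. For such a matrix, both $\sum\lambda_{ij}u_{ij}$ and $\prod E_{ij}^{\lambda_{ij}}$ are Nash functions that are constant on $\iota(M)$, and hence on $W$. This proves (b).

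On $M$, a maximal subfamily of the $u_{ij}$ that is independent over $\mathbb Q$ modulo constants has $nK-\dim\Lambda$ members. Ax's theorem gives
$$\operatorname{trdeg}\mathbb R(u,E)\ge nK-\dim\Lambda+\operatorname{rank}(du).$$
Choose $\dim M-\operatorname{rank}(du)$ coordinates of $x$ whose differentials complete $du$ to full generic rank. There are meromorphic vector fields dual to these coordinates that annihilate $u$ and $E$. The coordinates are therefore algebraically independent over $\mathbb R(u,E)$, and
$$\operatorname{trdeg}\mathbb R(x,u,E)\ge nK-\dim\Lambda+\dim M.$$
The left side is at most $\dim W$, because $(x,E,u)$ takes its values in the graph of $u$ over $W$. This proves (c). ∎

### A.3 Proofs of the Lemmas

*Proof of Lemma 6.* Proposition 5(b) gives $\Lambda\subset\mathcal C$. By Proposition 5(c),
$$\dim\mathcal C=nK-(\dim W-\dim V)\le\dim\Lambda+s-v.$$

Let $\Phi(x,E)$ be any smooth function that is constant on $W$. Then $\nabla_x\Phi\perp V(\omega)$ at every $\omega\in W$. By (G1), the spaces $V(\omega)$ form a smooth bundle near $\omega_0$. Differentiate $\langle\nabla_x\Phi,\zeta(\omega)\rangle=0$, for a section $\zeta$ of this bundle, along a tangent vector $(\zeta',0)$. For $\omega$ near $\omega_0$ this gives
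$$\nabla_x\Phi(\omega)=0\quad\Longrightarrow\quad\nabla_x^2\Phi(\omega)\ \text{vanishes on }V(\omega)\times V(\omega).\tag{A.1}$$

Take $\Phi=\operatorname{tr}(x^TN_\lambda x)$ with $\lambda\in\Lambda$. Since $N_\lambda$ depends only on $E$, we have $\nabla_x\Phi=2N_\lambda x$. This proves (a).

For $\lambda\in\mathcal C_0$, (A.1) shows that the form $\operatorname{tr}(\zeta^TN_\lambda\zeta)$ vanishes on $V$. It thus has at most $v\le s$ eigenvalues of each sign. The form is a direct sum of $p\ge2$ copies of $N_\lambda$, which proves (b). ∎

*Proof of Lemma 7.* Along a tangent vector, $\dot P_{ij}=P_{ij}(\varepsilon_{ij}+\sigma_i)$, where $\sigma_i=\dot w_i/w_i$. Differentiating the identities in Proposition 5(a) gives
$$\mathbf 1^T\dot Pb=0,\qquad \alpha^T\dot P\pi=-\alpha^TP\dot\pi=0,\qquad \xi^T\dot Pc=-\xi^TP\dot c=0.$$
Hence $\sum\lambda_{ij}(\varepsilon_{ij}+\sigma_i)=0$. The row sums of $\lambda$ are $Pb-\alpha=0$, so $\lambda\in\mathcal C$. The column sums are $b$, because $\pi_j\alpha^TP_j=0$ for all $j$. Formula (5) follows from (2).

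The matrix $\lambda$ determines $b$, and then $\xi$. The entries $b_{k+1},\dots,b_K$ are free and determine the others, while $\xi$ ranges over a space of dimension $n-K+1$. The total dimension is $n-k+1$.

If $Bx=0$, then $(c_j\theta_{ja})_{j\le K}$ lies in $\ker P$ for each coordinate $a$, and so is a multiple of $c$. All $\theta_j$ with $c_j\ne0$ then coincide. This is impossible, since there are at least two such indices. ∎

We shall use twice the fact that a $d$-dimensional subspace of $\mathbb R^K$ contains a vector with at least $d$ positive entries. This holds because it projects onto some $d$ coordinates.

*Proof of Lemma 8.* We first bound the dimension $d$ of the space of column-sum vectors of relations supported on the rows $I$. By Lemma 6(a), some such relation $\mu\in\mathcal C_0$ has at least $d-s$ positive column sums. If $a$ vanishes on $I$, then (2) gives
$$a^TN_\mu a=\sum_j(\mu^T\mathbf 1)_j(P^Ta)_j^2.$$
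The vectors $P^Ta$ fill a subspace of codimension at most $m+1$. Thus $N_\mu$ has at least $d-s-m-1$ positive eigenvalues. By Lemma 6(b),
$$d\le m+2s+1.\tag{A.2}$$

Choose a basis $\lambda^1,\dots,\lambda^r$ of a complement of $\mathcal C_0$ in $\Lambda$, so that $r\le s$. By (G1), there are smooth functions $\tau_l$, vanishing at $\omega_0$, such that $\lambda(\omega)=\lambda+\sum_l\tau_l(\omega)\lambda^l$ satisfies $N_{\lambda(\omega)}x=0$ on $W$ near $\omega_0$.

Fix a unit vector $e\in\mathbb R^p$ and put
$$U=\{a\in\mathbb R^n:\ \operatorname{supp}a\subset I,\ N_\lambda a=0,\ ae^T\in V\}.$$
Lemma 6 gives $\dim U\ge m-2s=s+6$. For $a,a'\in U$, extend $ae^T$ and $a'e^T$ to sections $\zeta,\zeta'$ of $V(\omega)$. By (A.1), $\operatorname{tr}(\zeta^TN_{\lambda(\omega)}\zeta')=0$ near $\omega_0$. Differentiate this at $\omega_0$. The terms containing derivatives of $\zeta$ or $\zeta'$ vanish, because $N_\lambda a=N_\lambda a'=0$. Hence, for every symmetric $A$ with range in $U$, and along every tangent vector,
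$$\operatorname{tr}(A\dot N_\lambda)+\sum_l\dot\tau_l\operatorname{tr}(AN_{\lambda^l})=0.\tag{A.3}$$
Here $\lambda$ is held fixed in $\dot N_\lambda$.

Regard $G=\operatorname{tr}(AN_\lambda)$ as a polynomial in $P$, and put $\mu_{ij}=P_{ij}\,\partial G/\partial P_{ij}$. The matrix $\mu$ is linear in $A$ and is supported on the rows $I$. By (2), its $j$th column sum is
$$-2(\lambda_j-b_jP_j)^TAP_j.$$
Impose the at most $s+m$ linear conditions $\operatorname{tr}(AN_{\lambda^l})=0$ and $\mu\mathbf 1=0$. Then (A.3) says that $\mu\in\mathcal C$. By (A.2), at most $m+2s+1$ further conditions make all column sums of $\mu$ vanish.

We have imposed at most $2m+3s+1=9s+13$ conditions on a space of dimension at least $(s+6)(s+7)/2$. The difference is $(s^2-5s+16)/2>0$, so a nonzero $A$ exists. ∎

*Proof of Lemma 9.* Let $I$ index the variables of $F$, and let $J=\{j:F(P_j)=0\}$. Absorbing the numbers $w_i$ into the coefficients, we may assume that $F(z)=\sum_\nu f_\nu z^\nu$ vanishes at $E_j$ for $j\in J$. Choose $\beta\in\mathbb R^p$ so that the numbers $\nu^Tx\beta$ are distinct. Put
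$$F^{(h)}(z)=\sum_\nu f_\nu(\nu^Tx\beta)^hz^\nu.$$
By the Vandermonde determinant, $F^{(0)},\dots,F^{(D-1)}$ have no common zero with positive coordinates. Each $j\in J$ therefore has an $h_j<D$ such that
$$F^{(h_j)}(E_j)=0,\qquad g_j:=F^{(h_j+1)}(E_j)\ne0.\tag{A.4}$$

There are finitely many systems of the form (A.4) in the unknowns $(f,\beta)$, and these make up the list in (G3). We may thus replace $(f,\beta)$ by a solution that is analytic near $\omega_0$. Differentiating the equations gives, for $j\in J$,
$$\sum_{i\in I}E_{ij}\,\partial_iF^{(h_j)}(E_j)\,\varepsilon_{ij}+L_j=0,$$
where $L_j$ is a linear form in the derivatives of the $f_\nu$ and of the $(x\beta)_i$, $i\in I$.

For $\gamma\in\mathbb R^J$, put $\mu_{ij}=\gamma_jE_{ij}\,\partial_iF^{(h_j)}(E_j)$ on $I\times J$, and $\mu_{ij}=0$ elsewhere. At most $D+|I|$ linear conditions on $\gamma$ give $\sum\gamma_jL_j=0$, and hence $\mu\in\mathcal C$. At most $s$ more give $\mu\in\mathcal C_0$.

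Euler's identity and (A.4) show that $\mu$ has zero column sums. Also $\mu_j^Tx\beta=\gamma_jg_j$. For $l\notin I$, formula (2) now gives
$$0=(N_\mu x\beta)_l=-\sum_{j\in J}P_{lj}\gamma_jg_j.$$
Deleting the rows $I$ from $P$ leaves a kernel of dimension at most $|I|+1$. Since no $g_j$ vanishes, $|J|-D-|I|-s\le|I|+1$. Thus $|J|\le\kappa$. ∎

### A.4 Proofs of the Theorems

*Proof of Theorem 1.* Since $m\ge6$,
$$(m+1)^4/4-D=(m+1)^2(2m+1)/4>8m+2s+1.$$
Hence $n>(p+1)(\kappa+s)$.

Let $\mathcal B$ be the set of irregular $x$ in general position that have an NPMLE with at most $n-s$ atoms. It suffices to prove $\dim\mathcal B<np-s$. The image of $\mathcal B\times\mathcal S$ under $(x,\Sigma)\mapsto x\Sigma^{1/2}$ is then a null set, and it contains every exceptional $y$ in general position.

Let $\mathcal E$ be the set of $x$ for which some nontrivial combination of at most $\kappa$ distinct translates of $\phi$ vanishes at every $x_i$. Such a combination has at most $\kappa(p+1)$ parameters, and its zero set has dimension at most $p-1$. Thus, as in Jiang (2026),
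$$\dim\mathcal E\le\kappa(p+1)+n(p-1)<np-s.$$

Suppose that $\dim\mathcal B\ge np-s$. Apply Section 3 to $\mathcal B\setminus\mathcal E$, using configurations with $k\le n-s$. Then $c$ has more than $\kappa$ nonzero entries. By Lemmas 6 and 7, some nonzero relation (4) lies in $\mathcal C_0$. We show that none does.

For $\eta\in\mathbb R^n$ and symmetric $A$, put
$$F_A^\eta(z)=\tfrac12\sum_{i,l}A_{il}(\eta_i+\eta_l)z_iz_l.$$
If a relation (4) lies in $\mathcal C_0$, then Lemma 8 gives, for each set $I$ of $m$ rows, a nonzero $A$ supported on $I\times I$ with
$$c_jF_A^\xi(P_j)=\pi_jF_A^\alpha(P_j)\qquad\text{for all }j.\tag{A.5}$$
Lemma 9, applied to linear forms, gives a second fact:

(∗) A nonzero vector orthogonal to more than $\kappa$ columns of $P$ has more than $4m$ nonzero entries.

*Step 1: no nonzero relation (4) with $\alpha=0$ lies in $\mathcal C_0$.* Here $b$ is a multiple of $c$. If $\xi=0$, then $N_\lambda$ is a nonzero multiple of $B$, and $Bx\ne0$. If $\xi\ne0$, use (∗) to choose $I$ on which $\xi$ has a constant strict sign. Then $F_A^\xi$ is a nonzero polynomial. By (A.5), it vanishes at $P_j$ whenever $c_j\ne0$. This contradicts Lemma 9.

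The relations with $\alpha=0$ form a space of dimension $n-K+2$. Lemma 6(a) therefore gives $K\ge n+2-s$.

*Step 2: $k>\kappa$.* The relations with $\xi=0$ form a space of dimension $K-k$. Some member of it in $\mathcal C_0$ therefore has at least $K-k-s$ positive $b_j$. The set $J=\{j>k:b_j>0\}$ has at least $K-2k-s$ elements.

The range of $P^T$ is a hyperplane, so the vectors $P^Ta$ supported on $J$ fill a space of dimension at least $|J|-1$. For such $a$ we have $\Pi a=0$, and (5) gives
$$a^TN_\lambda a=-\sum_{j\in J}b_j(P^Ta)_j^2.$$
If $k\le\kappa$, then $N_\lambda$ has at least $n+1-2\kappa-2s>s$ negative eigenvalues. This contradicts Lemma 6(b).

*Step 3: no relation (4) with $\alpha\ne0$ lies in $\mathcal C_0$.* Both $\xi$ and $\alpha$ are orthogonal to $P_1,\dots,P_k$. By Step 2, (∗) applies to every nonzero vector in their span. If $\xi=0$, repeat the sign argument of Step 1 with $(\alpha,\pi)$ in place of $(\xi,c)$.

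Otherwise $\xi$ and $\alpha=Pb$ are nonzero and orthogonal, hence independent. By (∗), every line through the origin misses more than $4m$ of the planar vectors $\eta_i=(\xi_i,\alpha_i)$. Write each nonzero $\eta_i$ as $\pm|\eta_i|(\cos\vartheta_i,\sin\vartheta_i)$, with $0\le\vartheta_i<\pi$. The $2m$ smallest angles are strictly below the $2m$ largest, since otherwise some line would miss fewer than $4m$ of the vectors. From each of these two groups choose $m$ indices with a common sign. This gives disjoint sets $I,I'$ such that
$$\det(\eta_i+\eta_l,\ \eta_{i'}+\eta_{l'})\ne0\qquad(i,l\in I;\ i',l'\in I').$$

Let $A$ and $A'$ satisfy (A.5) for $I$ and $I'$, and put
$$F=F_A^\xi F_{A'}^\alpha-F_A^\alpha F_{A'}^\xi.$$
The coefficient of $z_iz_lz_{i'}z_{l'}$ is a nonzero multiple of $A_{il}A'_{i'l'}$. Thus $F$ is a nonzero quartic with at most $D$ monomials in $2m$ variables. By (A.5), $F(P_j)=0$ whenever $\pi_j>0$. This contradicts Lemma 9 and Step 2. ∎

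*Proof of Theorem 3.* After a linear change of the data, we may assume $I\in\mathcal S$. We work with $\Omega=\Sigma^{-1}$ and $\phi_\Omega(z)=e^{-z^T\Omega z/2}$. The tangent space $\mathcal G$ at $I$ of the family of inverses has dimension $s$ and contains $I$.

*Step 1: the triangle of Soloff et al.* Let $t_1,t_2,t_3$ be the vertices of an equilateral triangle centered at $0$, with $|t_i|^2=\rho^2=\frac83\log2$. A critical point of $\sum_i\phi(t_i-\theta)$ has the form $\theta=\sum_i q_it_i$, where $q$ is a probability vector with $q_i\propto16^{q_i}$. Since $\log q-q\log16$ is strictly concave, two of the $q_i$ agree. Up to order, $q=(1-2r,r,r)$, where
$$\log\{(1-2r)/r\}=(1-3r)\log16.$$
The derivative of the difference of the two sides has at most two zeros. The only roots are therefore $r=\frac13,\frac14,\frac16$, which give $\theta=0,\ t_1/4,\ t_1/2$. The function equals $3\cdot2^{-4/3}$ at the first and third points, and takes the smaller value $2^{1/4}$ at the second.

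The global maxima are thus $0$ and the three points $t_i/2$. The Hessian of the logarithm is $\operatorname{Cov}_q(t)-I$. At each of these maxima the covariance has largest eigenvalue $\rho^2/2<1$, so all four are nondegenerate. Equal masses at the $t_i/2$ form an NPMLE. Its matrix $P$ has diagonal entries $2/3$ and other entries $1/6$, so it is invertible. The column belonging to $0$ is the average of its three columns.

*Step 2: the data.* A symmetric $\Gamma$ with $v^T\Gamma u=0$ for all $u\perp v$ is a multiple of $I$. Hence there are orthonormal pairs $(u_a,v_a)$, $1\le a<s$, such that the forms $\Gamma\mapsto v_a^T\Gamma u_a$ have common kernel $\mathbb RI$ on $\mathcal G$. Perturb the pairs so that the $u_a$ are distinct and none is orthogonal to the plane of the triangle. Add unit vectors with these two properties until there are $n-s-2$ of them.

The observations are the three $t_i$, the points $z_a=Ru_a$, and the $s-1$ points $z_a+\epsilon v_a$.

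*Step 3: a candidate fit.* We seek $n-s+1$ atoms $\theta_j$, one near each $t_i/2$ and each $z_a$, and masses $\pi_j/n$, such that
$$\psi(\theta_j)=1,\quad\nabla\psi(\theta_j)=0,\qquad\text{where }\ \psi(\theta)=\sum_i\frac{\phi_\Omega(y_i-\theta)}{\sum_j\pi_j\phi_\Omega(y_i-\theta_j)}.$$
These equations imply $\sum_j\pi_j=n$. Measure the position of each distant atom from its $z_a$. As $R\to\infty$, the equations converge in $C^1$ to separate systems for the triangle and for each distant site.

At $\Omega=I$ and $\epsilon=0$, these systems have solutions with nonsingular Jacobian. For the triangle, change variables from $\pi$ to $w$. The Jacobian is then block triangular, with blocks that are invertible by Step 1. At a site $z$ of multiplicity $\nu$, the equations are $\nu/\pi=1$ and $(\nu/\pi)(z-\theta)=0$.

The implicit function theorem gives a solution that is continuous in $\Omega$, in $1/R$ and in small displacements of the observations, near $(I,0,0)$. The function $\psi$ has one further local maximum $\theta_0$ near $0$. It is strictly concave on fixed small balls around the limiting maxima, and it is less than 1 outside them. So if
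$$\Phi_0:=\psi(\theta_0)-1=0,$$
the fit is an NPMLE with exactly $n-s+2$ contact points.

Define $h(z)=\phi_\Omega(z-\theta_0)-\sum_jc_j\phi_\Omega(z-\theta_j)$ by requiring that $h$ vanish at the $t_i$ and the $z_a$. This square linear system is nonsingular for large $R$. Suppose that $\Phi_0=0$ and that $h$ also vanishes at the other $s-1$ observations. Then $1-\sum_j c_j=\sum_iw_ih(y_i)=0$. For small $\tau>0$, putting mass $\tau$ at $\theta_0$ and removing $\tau c_j$ from each $\theta_j$ gives another NPMLE. It remains to solve these $s$ equations in $\Omega$.

*Step 4: the behavior of $h$ at the distant sites.* Take $\epsilon=0$, and let $\Omega$ range over a small closed coordinate ball about $I$ in the family of inverses. All estimates are uniform on this ball.

Let $h_0$ be the sum of the four terms of $h$ that belong to the triangle. Its three coefficients $c_j$ are close to $1/3$. Since $u_a$ is not orthogonal to the plane, the term at $\theta_0$ is negligible at $z_a$ compared with the sum of the other three, which share a sign. Hence
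$$h_0(z_a)=-\exp\{-\tfrac12R^2u_a^T\Omega u_a+O(R)\},\qquad \nabla h_0(z_a)=|h_0(z_a)|\{R\Omega u_a+O(1)\}.$$

The distant coefficients solve a system whose matrix tends to the identity and whose right side is $\{h_0(z_a)\}_a$. They are therefore $O(\max_b|h_0(z_b)|)$. At $z_a$, the term of any other distant atom, and its gradient, carry a further factor $O(e^{-\gamma R^2})$, where $\gamma>0$ can be kept fixed as the ball shrinks. For a small enough ball these contributions are $o(|h_0(z_a)|)$. The equation $h(z_a)=0$ then shows that the coefficient of the atom near $z_a$ is $O(|h_0(z_a)|)$. Consequently
$$\nabla h(z_a)/\{R|h_0(z_a)|\}\longrightarrow\Omega u_a.$$

*Step 5: solving the equations.* For $1\le a<s$, put
$$\Phi_a=h(z_a+\epsilon v_a)/\{\epsilon R|h_0(z_a)|\}.$$
Let $\epsilon\to0$ and then $R\to\infty$. The map $\Phi=(\Phi_0,\dots,\Phi_{s-1})$ converges uniformly on the ball to
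$$\Phi^\infty(\Omega)=\big(\Phi_0^\infty(\Omega),\ v_1^T\Omega u_1,\dots,v_{s-1}^T\Omega u_{s-1}\big),$$
where the smooth function $\Phi_0^\infty$ belongs to the triangle alone. We have $\Phi^\infty(I)=0$.

Along $\Omega=\tau I$, the three weights $w_i$ of the triangle are equal, and $1+\Phi_0^\infty=\psi(0)/\psi(\theta_1)$. Both $0$ and $\theta_1$ are critical points, so the derivative at $\tau=1$ is $-\frac12(\rho^2-\frac34\rho^2)\ne0$. By Step 2, the differential of $\Phi^\infty$ is nonsingular on $\mathcal G$.

Thus $\Phi^\infty$ has Brouwer degree $\pm1$ on a small enough ball. So does $\Phi$ for large $R$ and small $\epsilon$, and this persists under all sufficiently small perturbations of the $n$ observations. Each such data set admits a zero of $\Phi$. ∎

*Proof of Theorem 4.* Let $\mathcal B$ be the set of $x$ that have a configuration with $K\le n$ or $k\le n-2$. It contains every irregular $x$ that satisfies (a) or (b).

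For fixed $\Sigma_0$, put $s=1$. For the sample covariance matrix, which is almost everywhere invertible, put $s=p(p+1)/2$. In that case also restrict $\mathcal B$ to those $x$ for which $x^THx$ is a positive multiple of the identity, where $H=I-\mathbf 1\mathbf 1^T/n$. In either case it suffices, as for Theorem 1, to prove $\dim\mathcal B<np-s$. Suppose otherwise, and apply Section 3.

*Step 1: $N_\lambda$ is a multiple of $B$ for every $\lambda\in\mathcal C$.* Lemma 7 with $b=-c$ and $\xi=0$ gives $N_\lambda=B\ne0$. It is therefore enough to show that $N_\lambda=0$ on a subspace of $\mathcal C$ of codimension at most one. For fixed $\Sigma_0$, this is Lemma 6.

In the other case, $\operatorname{tr}(\Gamma x^THx)$ vanishes on $W$ for each symmetric $\Gamma$ of trace zero, by Proposition 5(d). The matrices $Hx\Gamma$ thus form a subspace $Y\subset V^\perp$ of dimension $s-1$. By Lemma 6(a), the space $\{\lambda\in\Lambda:N_\lambda x\in Y\}$ has codimension at most $(s-v)+(v-s+1)=1$ in $\mathcal C$.

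Take $\lambda$ in this space, with $N_\lambda x=Hx\Gamma$. By (A.1), the form
$$\operatorname{tr}(\zeta^TN_\lambda\zeta)-\operatorname{tr}(\Gamma\zeta^TH\zeta)$$
vanishes on $V$, so its rank is at most $2s$. It is the direct sum of the forms $N_\lambda-\gamma_aH$, where the $\gamma_a$ are the eigenvalues of $\Gamma$. Two different eigenvalues would give $n-1=\operatorname{rank}H\le2s$, contrary to the hypothesis on $n$. Thus $\Gamma=0$.

Suppose that $N_\lambda$ has an eigenvector $a$ with nonzero eigenvalue. Since $N_\lambda x=0$ and $N_\lambda\mathbf 1=0$, we have $a^THx=0$. The $p$-dimensional space $\{a\beta^T:\beta\in\mathbb R^p\}$ therefore lies in $Y^\perp$, where $V$ has codimension at most one. So $V$ contains a nonzero $a\beta^T$, at which the form does not vanish. This contradiction gives $N_\lambda=0$.

*Step 2: $K=n+1$.* Otherwise there is a nonzero $\xi$ with $P^T\xi=0$. Step 1 and (5) give
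$$D_\xi B+BD_\xi=\chi B$$
for some scalar $\chi$. Since $P$ is positive, $\xi$ has entries of both signs. Choose $i$ with $\xi_i\ne0$ and $\xi_i\chi\le0$.

Put $A=-\frac12(\xi e_i^T+e_i\xi^T)$. Since $B\xi=0$, Step 1 gives $\operatorname{tr}(AN_\lambda)=0$ for every $\lambda\in\mathcal C$. By (2), the matrix $\varepsilon_{lj}=(e_l-P_j)^TA(e_l-P_j)$ is orthogonal to $\mathcal C$, so it belongs to a tangent vector. Along this vector,
$$\dot P_{lj}=P_{lj}(\xi_lP_{ij}+\sigma_l)$$
for some numbers $\sigma_l$. Differentiating $Pc=0$ gives $P\dot c=-D_\xi Be_i=(\xi_i-\chi)Be_i$. Hence $\dot c_j=(\xi_i-\chi)c_jP_{ij}+\tau c_j$ for some $\tau$. The functions $f_d=\sum_jc_jP_{ij}^d$ therefore satisfy
$$\dot f_d=\{(d+1)\xi_i-\chi\}f_{d+1}+(\tau+d\sigma_i)f_d.$$

Take the list in (G2) to consist of these functions, for all rows $i$ and all $d\le K$, together with all differences $E_{ij}-E_{ij'}$. We have $f_0=\mathbf 1^TPc=0$ on $W$. The coefficient in braces is never zero. If $f_d$ vanishes on $W$, then $f_{d+1}$ vanishes at $\omega_0$, and hence on $W$. By induction, $f_0=\dots=f_{K-1}=0$.

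Since $c\ne0$, the Vandermonde determinant forces $P_{ij}=P_{ij'}$ for some $j\ne j'$. By (G2), $E_{ij}=E_{ij'}$ on $W$, so $\mu=e_i(e_j-e_{j'})^T\in\mathcal C$. Distinct contact points have distinct columns, by (1). Formula (2) thus gives
$$N_\mu\xi=\xi_i(P_{j'}-P_j)\ne0.$$
Since $B\xi=0$, this contradicts Step 1.

*Step 3: $k\ge n-1$.* Suppose that $k\le n-2$. For $j=k+1$ and $j=k+2$, take the relation (4) with $\xi=0$, $b_j=1$ and $b_l=0$ for all other $l>k$. On the orthogonal complement of $P_1,\dots,P_k$, formula (5) gives
$$a^TN_\lambda a=-(P_j^Ta)^2.$$
The first $K-1=n$ columns are independent, so these two forms are not proportional. This contradicts Step 1.

Steps 2 and 3 contradict the definition of $\mathcal B$. ∎
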